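# Attaining All Bounds of the Aggregating Algorithm at Once: The Price of On-Line Tuning

Claude

*Autonomous unpublished manuscript*

We study prediction with $n$ experts when the loss $L^*$ of the best expert is not known in advance. For a given loss function, Vovk's Aggregating Algorithm achieves every attainable bound of the form $cL^*+a\ln n$, but each pair $(c,a)$ needs its own learning rate. We show that, for every convex loss with values in $[0,1]$, one algorithm achieves all these bounds simultaneously and at all times, up to an additive term $O((1+a)\sqrt{\ln n})$. The hidden constant is absolute, and the order $\sqrt{\ln n}$ cannot be improved. For the absolute loss, a second algorithm has regret at most $\sqrt{\kappa_nL^*}+\frac32\kappa_n$, where $\kappa_n\le\ln n+\ln\ln n+O(1)$. Its coefficient of $\sqrt{L^*\ln n}$ is below $1.5$ for every $n$ and tends to the optimal value $1$. The corresponding coefficient is $2\sqrt2$ for the adaptive Weighted Majority algorithm of Auer, Cesa-Bianchi, and Gentile, and $2$ for AdaHedge.

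*Key Words:* on-line prediction; expert advice; Aggregating Algorithm; small-loss bounds; learning rate.

## 1. INTRODUCTION

This paper is about on-line prediction with expert advice. A learner sees the predictions of $n$ experts, makes its own prediction, and is charged a loss once the label is disclosed. It aims to keep its cumulative loss close to that of the best expert on every sequence of trials.

The classical algorithms weight the experts exponentially. Their sharpest guarantees require a learning rate that depends on the final loss of the best expert. We determine how much of these guarantees must be given up when that loss is unknown.

We first illustrate the question on the absolute loss and review the known answers. We then set up the general model and describe our results and methods.

### 1.1. A Motivating Example

Let predictions and labels lie in $[-1,1]$, and let the loss be $\frac12|y-\hat y|$. Write $L_T$ and $L_T^*$ for the losses of the learner and of the best expert after $T$ trials. Auer, Cesa-Bianchi, and Gentile [1, Theorem 2.1] run Weighted Majority [14] with a learning rate that decreases as $L_t^*$ grows. For $n\ge2$ their algorithm IAWM satisfies

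$$L_T\le L_T^*+2\sqrt{2L_T^*\ln n}+4(\ln n)\ln(1+L_T^*)+10\ln n+\tfrac3{10}. \tag{1}$$

If $L_T^*$ is known beforehand, a weighted average with a constant learning rate achieves [8]

$$L_T\le L_T^*+\sqrt{2L_T^*\ln n}+\ln n. \tag{2}$$

With the same knowledge, a nonlinear prediction rule achieves

$$L_T\le L_T^*+\sqrt{L_T^*\ln n}+\tfrac12\log_2 n \tag{3}$$

(see [4], and [12] for real labels). The leading constant $1$ in (3) is optimal as $n\to\infty$. Indeed, when labels and advice are fair coin flips, $\mathbb EL_T^*\le T/2$, while the expected regret is $(1-o(1))\sqrt{(T/2)\ln n}$ as $T$ and then $n$ tend to infinity [4].

### 1.2. Tuning in Advance vs Tuning On-Line

Several papers have narrowed the gap between on-line tuning and (3). The doubling trick of [4] has a leading constant of about $3.33$, and (1) has about $2.83$. Yaroshinsky, El-Yaniv, and Seiden [18] obtain $2.49$ in expectation. The AdaHedge algorithm of de Rooij *et al.* [6] has regret at most

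$$2\sqrt{L_T^*(1-L_T^*/T)\ln n}+\tfrac{16}3\ln n+2.$$

As a bound in terms of $L_T^*$ alone, this has constant $2$, the smallest we know of in the literature.

Cai *et al.* [3] recently settled the analogous question for bounds in terms of $T$. For linear losses they obtain regret $(1+O(\sqrt{\ln\ln n/\ln n}))\sqrt{(T/2)\ln n}$ without knowing $T$. Harvey, Liaw, and Portella [11] had reached the same constant for independent Brownian experts. These bounds do not improve when $L_T^*\ll T$, and they do not exploit the shape of the loss function.

### 1.3. The Learning Model

A *game* consists of a label set $\mathcal Y$, a compact convex set $\Gamma$ of predictions in a Euclidean space, and a loss $\lambda:\mathcal Y\times\Gamma\to[0,1]$ that is convex and continuous in its second argument. The learner knows the game and the number $n\ge2$ of experts.

In trial $t$ the learner receives $x_{t,1},\dots,x_{t,n}\in\Gamma$, predicts $\hat y_t\in\Gamma$, and receives $y_t\in\mathcal Y$. We set

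$$L_T=\sum_{t\le T}\lambda(y_t,\hat y_t),\qquad L_{i,T}=\sum_{t\le T}\lambda(y_t,x_{t,i}),\qquad L_T^*=\min_iL_{i,T}.$$

Section 1.1 describes one game. Another is the *allocation game* of [8]. There $\Gamma$ is the probability simplex, $\mathcal Y=[0,1]^n$, the loss is the inner product, and the experts predict the unit vectors. An algorithm for this game yields an algorithm for the absolute loss which, like IAWM, averages the advice with weights chosen before seeing it.

### 1.4. The Aggregating Algorithm

For $a>0$ and a random variable $Z$ with finitely many values, define the *soft minimum*

$$M_a(Z)=-a\ln\mathbb E\,e^{-Z/a}.$$

We write $M_a(Z\mid\cdot)$ for its conditional version. A pair $(c,a)$ with $c\ge1$ and $a>0$ is *realizable* if, for every random $X\in\Gamma$ with finitely many values, some $\gamma\in\Gamma$ satisfies

$$\lambda(y,\gamma)\le M_a\big(c\,\lambda(y,X)\big)\qquad\text{for all }y\in\mathcal Y. \tag{4}$$

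We call $\gamma$ a *$(c,a)$-substitute* for $X$. Let $c(a)$ be the least $c$ for which $(c,a)$ is realizable, or $\infty$ if there is none. The minimum is attained by compactness. The function $c(a)$ is nonincreasing because $M_a$ is nondecreasing in $a$.

Suppose that $N$ items receive losses $g_{t,i}$, and that $I_t=i$ with probability proportional to $\exp(-\sum_{s<t}g_{s,i}/a)$. The soft minima then telescope:

$$\sum_{t\le T}M_a(g_{t,I_t})=-a\ln\Big(\frac1N\sum_ie^{-\sum_{t\le T}g_{t,i}/a}\Big)\le\min_i\sum_{t\le T}g_{t,i}+a\ln N. \tag{5}$$

Vovk's Aggregating Algorithm [16, 17] takes $g_{t,i}=c\lambda(y_t,x_{t,i})$, so that its learning rate is $c/a$, and predicts with a $(c,a)$-substitute for $x_{t,I_t}$. By (4) and (5),

$$L_T\le cL_T^*+a\ln n. \tag{6}$$

Vovk [17] also proved the converse: provided no prediction has zero loss on all labels, (6) can be guaranteed for all $n$ and $T$ only if $(c,a)$ is realizable. Bounds (2) and (3) come from minimizing (6) over realizable pairs, and this is where $L_T^*$ is needed.

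### 1.5. Two Ways to Dispense with Prior Knowledge

Our first approach works for every game. It combines many copies of the Aggregating Algorithm and achieves (6) for all realizable pairs at once, with an extra term $O((1+a)\sqrt{\ln n})$ (Theorem 2.1). The coefficient $c$ is unchanged, and the extra term does not grow with $T$ or $L_T^*$. For an asymmetric absolute loss, an extra term of order $\sqrt{\ln n}$ is necessary even for two fixed pairs (Theorem 2.2).

Our second approach uses the symmetry of the ordinary absolute loss. It gives small explicit constants and improves (1) for every $n\ge2$ and every $L_T^*$ (Theorem 3.1).

### 1.6. Overview of the Proofs

Running a master algorithm over a grid of learning rates is a familiar device [3, 13, 15]. In our setting, a grid of $m$ values of $a$ costs about $(\ln n)/m$ in rounding. A master that treats the copies as unrelated pays about $m\ln m$. Balancing the two gives $\sqrt{\ln n\ln\ln n}$, the same relative overhead as in [3].

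To remove the factor $\ln m$ we place the copies at the leaves of a binary tree, in the manner of chaining [5, 9]. The usual chaining argument does not apply, since neighboring copies may predict very differently. Instead, each node applies (4) to the pooled expert weights of its leaves. The resulting prediction gains a variance term over the average of those leaves. It also loses something because their parameters differ, but this cost halves at each level of the tree. The variance terms pay for learning which leaf is best. A slight reduction of each leaf's learning rate pays for the differences in parameters.

The lower bound uses random experts and a change of measure, as does Vovk's [17]. The new step is to run two pools of experts, each critical for one pair $(c,a)$, and to let the early labels decide which pool determines the stopping time.

## 2. AN AGGREGATING ALGORITHM THAT NEEDS NO TUNING

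In this section we analyze the algorithm of Fig. 2, which calls the one of Fig. 1 as a subroutine. Our main result and its converse are as follows.

**THEOREM 2.1.** *There is an absolute constant $C$ such that, for every game, every $n\ge2$, and every trial sequence, the algorithm of Fig. 2 satisfies*

$$L_T\le cL_T^*+a\ln n+C(1+a)\sqrt{\ln n}$$

*simultaneously for all $T$ and all realizable pairs $(c,a)$.*

**THEOREM 2.2.** *Let $\mathcal Y=\{0,1\}$, $\Gamma=[0,1]$, $\lambda(0,\gamma)=\gamma$, and $\lambda(1,\gamma)=(1-\gamma)/2$. There are realizable pairs $(c_1,a_1)$, $(c_2,a_2)$ and a constant $C'>0$ such that, for all large $n$, no algorithm guarantees*

$$L_T\le\min_{r=1,2}\,(c_rL_T^*+a_r\ln n)+C'\sqrt{\ln n}$$

*for all $T$ and all trial sequences.*

Up to an additive $C\sqrt{\ln n}$, Theorem 2.1 gives the optimally tuned bound (6) with $\ln n$ replaced by $\ln n+C\sqrt{\ln n}$. For the absolute loss, the minimization leading to (3) therefore gives

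$$L_T-L_T^*\le\big(\sqrt{\ln n}+O(1)\big)\sqrt{L_T^*}+\tfrac12\log_2n+O(\sqrt{\ln n}).$$

For the allocation game, and hence for weighted averages of the kind used by IAWM, the minimization leading to (2) gives

$$L_T-L_T^*\le\big(\sqrt{2\ln n}+O(1)\big)\sqrt{L_T^*}+\ln n+O(\sqrt{\ln n}).$$

In each case both constants of the tuned bound are recovered as $n\to\infty$. The value of $C$ given by our proof is large, and we have not tried to reduce it.

We need two lemmas. The first lists elementary facts and is proved in the Appendix.

**LEMMA 2.1.** *Let $Z,Z'\ge0$ and $J$ be random variables on a finite probability space.*

(a) *$M_a(Z)$ is nondecreasing in $Z$, is nondecreasing and concave in $a$, and lies between $\min Z$ and $\mathbb EZ$. Moreover, $M_a(Z)=M_a(M_a(Z\mid J))$.*

(b) *If $Z\le a$, then $\operatorname{Var}(Z)/(4a)\le\mathbb EZ-M_a(Z)\le\operatorname{Var}(Z)/a$.*

(c) *If $Z\le a$, then $M_a(Z+Z')\le M_a(Z)+3\,\mathbb EZ'$.*

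(d) *If $a\le2$, then $\min\{1,M_a(Z)\}\le M_4(\min\{Z,4\})$.*

**LEMMA 2.2.** *In every game, $c(a)\le1+1/(a-1)$ for $a>1$. Furthermore, for $A\ge2$ and $r\ge4$,*

$$c(rA)-1\le\frac4r\,\big(c(A)-1\big). \tag{7}$$

*Proof.* Fix $X$ and write $Z=\lambda(y,X)$. For $c=a\ln\frac a{a-1}\le1+\frac1{a-1}$, convexity of the exponential gives

$$\mathbb Ee^{-cZ/a}\le1-\mathbb EZ/a\le e^{-\mathbb EZ/a}.$$

Hence $\lambda(y,\mathbb EX)\le\mathbb EZ\le M_a(cZ)$, which proves the first claim.

Now let $c=c(A)\le2$, $\alpha=4/r$, and $c'=1+\alpha(c-1)\le c$. Let $\gamma$ be a $(c,A)$-substitute for $X$. By convexity and both halves of Lemma 2.1(b), the loss of $(1-\alpha)\mathbb EX+\alpha\gamma$ is at most

$$(1-\alpha)\mathbb EZ+\alpha\Big(c\,\mathbb EZ-\frac{c^2\operatorname{Var}Z}{4A}\Big)\le c'\,\mathbb EZ-\frac{c'^2\operatorname{Var}Z}{rA}\le M_{rA}(c'Z).\qquad∎$$

### 2.1. A Tree of Learning Rates

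We first deal with the pairs having $a\le A$, for a given $A\ge2$. Let $m=2^D$ with $D\ge1$. Take a complete binary tree with root $o$ and leaves $1,\dots,m$ from left to right. Write $d(v)$ for the depth of node $v$.

Let $j_0$ be the least $j\ge1$ with $c(jA/m)<\infty$. Lemma 2.2 shows that $j_0\le m$. For a leaf $j$, put

$$a_j=\max\{j,j_0\}\,A/m,\qquad c_j=c(a_j),\qquad\bar a_j=a_j+6A/m.$$

For an internal node $v$, let $a_v$ be the largest $a_j$ below $v$, and let $c_v=c(a_v)$. Every leaf $j$ below $v$ then satisfies

$$c_v\le c_j,\qquad 0\le a_v-a_j\le A\,2^{-d(v)}. \tag{8}$$

For $0\le d<D$, put $\rho_d=(3/2)^d/(4m)$ and $\beta_d=16A/\rho_d$. Put $\rho_D=1-\sum_{d<D}\rho_d$. Summing geometric series gives

$$\rho_D\ge\frac12,\qquad\sum_{d<D}\rho_d2^{-d}\le\frac1m,\qquad\sum_{d<D}\beta_d\le192\,Am. \tag{9}$$

Each internal node keeps a probability distribution on its two children, and each leaf keeps one on the experts. These distributions define a random path from the root to a leaf $J$, followed by a random expert $I$. Let $p_v$ be the probability that the path visits $v$. Conditioning on $v$ means conditioning on this event. For an internal node $v$, let $U$ denote the child visited next. The randomness is only a notation for weighted sums, and the algorithm is deterministic.

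---

**Initialization:** all distributions are uniform.

**For** $t=1,2,\dots$:

- Get $x_{t,1},\dots,x_{t,n}$.
- For each node $v$, leaves included, find a $(c_v,a_v)$-substitute $\gamma_v$ for $x_{t,I}$ conditioned on $v$.
- Predict with $\hat y_t=\sum_v\rho_{d(v)}\,p_v\,\gamma_v$.
- Get $y_t$, and set $\ell_i=\lambda(y_t,x_{t,i})$.
- At each leaf compute $z_j=\min\{4,M_{\bar a_j}(c_j\ell_I\mid j)\}$. Moving upwards, compute $z_v=M_{\beta_{d(v)}}(z_U\mid v)$ at each internal node.
- At each leaf $j$, multiply the weight of expert $i$ by $e^{-c_j\ell_i/\bar a_j}$. At each internal node $v$, multiply the weight of child $u$ by $e^{-z_u/\beta_{d(v)}}$. Normalize.

**FIG. 1.** The algorithm TREE$(A,m)$.

---

The prediction is a convex combination, because the $p_v$ sum to one at each depth.

**LEMMA 2.3.** *For every $T$ and every realizable $(c,a)$ with $a\le A$, the algorithm* TREE$(A,m)$ *satisfies*

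$$L_T\le cL_T^*+a\ln n+A\Big(\frac{7\ln n}m+134\,m\Big).$$

*Proof.* The main task is to show that $\lambda(y_t,\hat y_t)\le z_o$ in every trial. Fix a trial and put

$$h_v=\mathbb E[z_J\mid v],\qquad\sigma_v^2=\operatorname{Var}(z_J\mid v).$$

All the $z_v$ lie in $[0,4]$.

*Step 1: the leaves.* The function $f_j(b)=\min\{4,M_b(c_j\ell_I\mid j)\}$ is concave and nondecreasing, and $z_j=f_j(\bar a_j)$. Let $\delta_j=z_j-f_j(a_j)\ge0$. By (4) and $\lambda\le1$,

$$\lambda(y_t,\gamma_j)\le f_j(a_j)=z_j-\delta_j. \tag{10}$$

To the right of $\bar a_j$, the slope of $f_j$ is at most $\delta_jm/(6A)$. So (8) gives, for the ancestor $v$ of $j$ at depth $d<D$,

$$f_j(a_v)\le z_j+\frac{m2^{-d}}6\,\delta_j. \tag{11}$$

*Step 2: the internal nodes.* Let $v$ have depth $d<D$. For leaves $j$ below $v$, put $F_j=M_{a_v}(c_v\ell_I\mid j)$. By (4) and Lemma 2.1(a), $\lambda(y_t,\gamma_v)\le M_{a_v}(F_J\mid v)$. We claim that

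$$\lambda(y_t,\gamma_v)\le M_{2A}\big(\min\{F_J,4\}\mid v\big).$$

If $a_v\ge2$, this holds because $F_j\le c_v\le2$ and $a_v\le2A$. If $a_v<2$, it follows from Lemma 2.1(d), since $\lambda\le1$ and $4\le2A$.

Because $c_v\le c_j$, we have $\min\{F_j,4\}\le f_j(a_v)$. We insert (11) and then use parts (c) and (b) of Lemma 2.1, which apply since $z_J\le4\le2A$. This yields

$$\lambda(y_t,\gamma_v)\le h_v-\frac{\sigma_v^2}{8A}+\frac{m2^{-d}}2\,\mathbb E[\delta_J\mid v]. \tag{12}$$

Now average (10) and (12) with weights $\rho_{d(v)}p_v$. The resulting coefficient of $\mathbb E\delta_J$ is $\frac m2\sum_{d<D}\rho_d2^{-d}-\rho_D$, which is nonpositive by (9). Convexity of the loss gives

$$\lambda(y_t,\hat y_t)\le h_o-\sum_{v\text{ internal}}\frac{\rho_{d(v)}\,p_v\,\sigma_v^2}{8A}. \tag{13}$$

*Step 3: comparison with $z_o$.* Every $\beta_d$ is at least $4$. Induction from the leaves, using Lemma 2.1(a), shows that $M_4(z_J\mid u)\le z_u\le h_u$ at every node $u$. By Lemma 2.1(b),

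$$0\le h_u-z_u\le\sigma_u^2/4\le\sigma_u.$$

The law of total variance now gives, for each internal $v$,

$$\operatorname{Var}(z_U\mid v)\le\mathbb E[(z_U-h_v)^2\mid v]\le2\,\mathbb E\big[(h_U-h_v)^2+\sigma_U^2\mid v\big]=2\sigma_v^2.$$

Telescoping over the depths and applying Lemma 2.1(b) once more, we obtain

$$h_o-z_o=\sum_{v\text{ internal}}p_v\big(\mathbb E[z_U\mid v]-z_v\big)\le\sum_{v\text{ internal}}\frac{2p_v\sigma_v^2}{\beta_{d(v)}}.$$

By the choice of $\beta_d$, the last sum equals the one in (13). Hence $\lambda(y_t,\hat y_t)\le z_o$.

*Step 4: summing over trials.* Apply (5) at each internal node on the path to a leaf $j$, and then at $j$ itself. This gives

$$L_T\le c_jL_T^*+\bar a_j\ln n+(\ln2)\sum_{d<D}\beta_d.$$

Take $j=\lceil am/A\rceil$. Then $j\ge j_0$, $c_j\le c$, and $\bar a_j\le a+7A/m$. The lemma follows from (9) and $192\ln2<134$. ∎

### 2.2. Removing the Bound on $a$

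From now on, $m$ is the least power of two with $m\ge\max\{2^{11},\sqrt{\ln n}\}$. The last term in Lemma 2.3 is then at most $141Am$. For $k\ge1$, put

$$B_k=m2^k,\qquad\varepsilon_k=c(B_k)-1.$$

Lemma 2.2 gives $\varepsilon_k\le2/B_k$. Figure 2 defines learners $\mathcal S_1,\mathcal S_2,\dots$, each of which combines one tree with the next learner. Only $O(\log t)$ of them are consulted in trial $t$.

---

Let $\mathcal T_k$ be a copy of TREE$(2^k,m)$ started in trial $2^k+1$. In trial $t$, the learner $\mathcal S_k$ acts as follows.

- **If** $t\le2^k$, it predicts with $x_{t,1}$.
- **Else if** $\varepsilon_kL_{t-1}^*\le128B_k$, it combines the predictions of $\mathcal T_k$ and $\mathcal S_{k+1}$ by the Aggregating Algorithm for the pair $(1+\varepsilon_k,B_k)$, started with equal weights in trial $2^k+1$.
- **Else** it repeats the prediction of $\mathcal S_{k+1}$.

The algorithm outputs the prediction of $\mathcal S_1$.

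**FIG. 2.** The algorithm of Theorem 2.1.

---

*Proof of Theorem 2.1.* Fix $T$, and write $L_T(\mathcal S_k)$ for the cumulative loss of $\mathcal S_k$. Since $L_t^*$ is nondecreasing, the trials up to $T$ in which $\mathcal S_k$ uses its second rule form an interval $(2^k,T']$, possibly empty. Let $H$ and $H'$ be the losses of $\mathcal T_k$ and $\mathcal S_{k+1}$ on this interval. By (6), the loss of $\mathcal S_k$ there is at most

$$\min\{H,H'\}+\varepsilon_kH+B_k.$$

Suppose the interval is nonempty. Lemma 2.3 with the realizable pair $(2,2)$ gives $H\le2L_{T'-1}^*+2+2m^2+141B_k$. Since $2+2m^2\le B_k^2$,

$$\varepsilon_kH\le256B_k+\frac2{B_k}\big(B_k^2+141B_k\big)\le259B_k.$$

The first $2^k$ trials cost at most $B_k$. In all cases, therefore,

$$L_T(\mathcal S_k)\le L_T(\mathcal S_{k+1})+261B_k. \tag{14}$$

Call $k$ *live* if $\varepsilon_kL_T^*\le128B_k$. All sufficiently large $k$ are live. For a live $k$, the third rule has not been used, so $L_T(\mathcal S_k)\le H+261B_k$. We bound $H$ by Lemma 2.3, apply (14) to the indices below $k$, and use $\sum_{i<k}B_i\le B_k$. For every realizable $(c,a)$ with $a\le2^k$, we get

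$$L_T\le cL_T^*+a\ln n+663B_k. \tag{15}$$

For a realizable pair, define

$$\Psi(c,a)=cL_T^*+a\ln n+1326\,m(1+a).$$

Let $k(a)$ be the least $k\ge1$ with $2^k\ge a$, so that $2^{k(a)}\le2(1+a)$. We distinguish two cases.

*Case 1: $k(a)$ is live.* Then (15) gives $L_T\le\Psi(c,a)$.

*Case 2: $k(a)$ is not live.* Put $A=2^{k(a)}$. Inequality (7) with $r=m$ shows that $(c(A)-1)L_T^*>32m^2A$. Using $c\ge c(A)$ and (7) with $r=8$, we find

$$\big(c-c(8A)\big)L_T^*\ge\tfrac12\big(c(A)-1\big)L_T^*>16m^2A\ge8A(\ln n+1326\,m).$$

Thus $\Psi(c(8A),8A)\le\Psi(c,a)$, and it suffices to prove the bound for the realizable pair $(c(8A),8A)$. This replacement increases $k(a)$ by three, so finitely many replacements lead to Case 1.

Hence $L_T\le\Psi(c,a)$ for every realizable pair. Since $m=O(\sqrt{\ln n})$ for $n\ge2$, the theorem follows. ∎

### 2.3. A Matching Lower Bound

*Proof of Theorem 2.2.* We begin by finding the two pairs. For $s\in(0,1)$, put

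$$\eta=-2\ln s,\qquad Z_0=\frac{1+s+s^2}3,\qquad Z_1=\frac{2Z_0}{1+s},\qquad\theta=-\ln(Z_0Z_1^2).$$

Both $Z_0$ and $Z_1$ are less than one, so $\theta>0$. Let $X\in[0,1]$ have mean $p$, and let $W_y=\mathbb Ee^{-\eta\lambda(y,X)}$. Convexity gives

$$W_0\le1-p(1-s^2),\qquad W_1\le s+p(1-s),$$

with equality when $X\in\{0,1\}$. Thus $W_0+(1+s)W_1\le3Z_0$. The inequality of arithmetic and geometric means, applied to $W_0$ and two copies of $(1+s)W_1/2$, yields $W_0W_1^2\le e^{-\theta}$.

It follows that $\gamma=\min\{1,-\theta^{-1}\ln W_0\}$ satisfies $\lambda(y,\gamma)\le-\theta^{-1}\ln W_y$ for both labels. Taking $X\equiv1$ also shows that $\eta\ge\theta$. So $(c,a)=(\eta/\theta,1/\theta)$ is realizable. For the Bernoulli law $P$ with mean $(2+s)/(3+3s)$, we have $W_y=Z_y$ for both labels.

Let $g(y)=-\theta^{-1}\ln Z_y$. Then $g(0)\to1/2$ as $s\to1$, whereas $g(0)\to\ln3/\ln(27/4)>1/2$ as $s\to0$. Fix two values $s_1,s_2$ that give different values of $g(0)$, and index the associated quantities by $r=1,2$. All implied constants below depend only on $s_1$ and $s_2$. Write $K=\ln n$.

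*The random sequence.* Draw the labels independently with $\Pr(y_t=1)=2/3$. Every prediction then has expected loss $1/3$, and also $\mathbb Eg_r(y_t)=1/3$. Put $G_{r,t}=\sum_{u\le t}g_r(y_u)$.

For each $r$, let a pool of $\lfloor n/2\rfloor$ experts draw their predictions from $P_r$, independently of everything else. A leftover expert, if there is one, predicts $0$.

*Each pool contains a good expert.* Condition on all the labels, and consider an expert $i$ of pool $r$. Let $\tilde P$ be the law under which its predictions are independent, with probabilities $P_r(x)e^{-\eta_r\lambda(y_t,x)}/Z_{r,y_t}$ in trial $t$. The log-likelihood ratio of $\tilde P$ to the true law over the first $t$ trials is

$$\Lambda_t=\theta_rG_{r,t}-\eta_rL_{i,t}.$$

Under $\tilde P$, its increments are independent, bounded, and nonconstant, and each has one of two laws according to the label. Their means $\mu_r(y_t)$ are relative entropies between distinct laws and are therefore positive.

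Let $\tau_r$ be the first $t$ with $\sum_{u\le t}\mu_r(y_u)\ge K$. This time depends only on the labels. It satisfies $t_0\le\tau_r=O(K)$, where $t_0=\lfloor K/\max_{r,y}\mu_r(y)\rfloor$.

Under $\tilde P$, the variable $\Lambda_{\tau_r}$ has mean $K+O(1)$ and variance $\Theta(K)$. By the Berry–Esseen theorem for independent summands [7, Section XVI.5], its distribution function is uniformly within $O(K^{-1/2})$ of the normal one with the same mean and variance. So the event

$$K-2K^{1/4}\le\Lambda_{\tau_r}\le K-K^{1/4}$$

has $\tilde P$-probability $\Omega(K^{-1/4})$, uniformly in the labels. Its true probability is consequently $\Omega(K^{-1/4}e^{K^{1/4}}/n)$.

The experts are independent. Hence, with probability $1-o(1/K)$, the event occurs for some expert in each pool. Dividing its first inequality by $\theta_r$, we then have

$$c_rL_{\tau_r}^*+a_rK\le G_{r,\tau_r}+2a_rK^{1/4},\qquad r=1,2. \tag{16}$$

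*Choosing when to stop.* Suppose that an algorithm guarantees $L_T\le c_rL_T^*+a_rK+\Delta$ for both $r$ and all $T$, where $\Delta\ge0$. Let $R$ be the first index minimizing $G_{r,t_0}$, and let $\tau=\tau_R$. Since $\tau_1,\tau_2\ge t_0$, this is a bounded stopping time. We use (16) when it holds and $L_\tau=O(K)$ otherwise, and obtain

$$\mathbb EL_\tau\le\mathbb EG_{R,\tau}+\Delta+O(K^{1/4}).$$

Optional stopping gives $\mathbb EL_\tau=\mathbb E\tau/3$. It also gives

$$\mathbb EG_{R,\tau}=\mathbb E\min_rG_{r,t_0}+\frac{\mathbb E\tau-t_0}3=\frac{\mathbb E\tau}3-\frac12\,\mathbb E\,|G_{1,t_0}-G_{2,t_0}|.$$

The difference $G_{1,t_0}-G_{2,t_0}$ is a sum of $t_0=\Theta(K)$ independent copies of a centered variable with positive variance. By the central limit theorem, its expected absolute value is $\Omega(\sqrt K)$. Therefore $\Delta=\Omega(\sqrt K)$. ∎

## 3. AN EXPLICIT BOUND FOR THE ABSOLUTE LOSS

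We now return to the game of Section 1.1, where a single potential function can replace the trees. Let

$$S(z)=\sum_{k\ge1}\frac{z^k}{(2k-1)\,k!},$$

and let $\kappa_n>0$ be the solution of $S(\kappa_n)=n$. Put $\xi=\sqrt{\kappa_n}$ and $\nu=1/(2\xi S'(\kappa_n))$. Writing $x_+=\max\{x,0\}$, define for $\mu>0$, $s\ge0$, and $\mathbf s\in[0,\infty)^n$

$$\phi(\mu,s)=\sqrt\mu\,\Big[S\Big(\frac{(\mu-s)_+^2}\mu\Big)-1\Big],\qquad V(\mathbf s)=\sup_{\mu>0}\Big\{\mu-\nu\sum_{i=1}^n\phi(\mu,s_i)\Big\}.$$

Up to scaling, $\phi$ is the confluent hypergeometric potential used for two experts by Harvey *et al.* [10] and summed over experts in [11]. A related martingale inequality of Harvey, Liaw, and Portella is quoted in [3]. The supremum is modeled on the optimized certainty equivalent [2], and the treatment of real labels follows the Vee algorithm of [12]. What differs here is the variable $\mu$. It stands in for the learner's loss and also replaces time, in the spirit of the self-confident tuning of [1].

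---

**For** $t=1,2,\dots$:

- Let $\mathbf s=(L_{1,t-1},\dots,L_{n,t-1})$, and get $\mathbf x_t\in[-1,1]^n$.
- For $y\in[-1,1]$, let $\ell_i(y)=\frac12|y-x_{t,i}|$ and $G(y)=V(\mathbf s+\boldsymbol\ell(y))-V(\mathbf s)$.
- Predict with $\hat y_t=\max\big\{-1,\ \sup_{y\in[-1,1]}\,(y-2G(y))\big\}$.
- Get $y_t\in[-1,1]$.

**FIG. 3.** The algorithm for the absolute loss.

---

**THEOREM 3.1.** *For every $n\ge2$, every trial sequence, and every $T$, the algorithm of Fig. 3 satisfies*

$$L_T\le L_T^*+\sqrt{\kappa_nL_T^*}+\tfrac32\kappa_n.$$

*Moreover, $\kappa_n<\frac94\ln n$ for all $n\ge2$, and $\kappa_n\le\ln n+\ln\ln n+O(1)$.*

In particular, the regret never exceeds $1.5\sqrt{L_T^*\ln n}+3.4\ln n$. This is always smaller than the regret bound in (1) and than the small-loss bound $2\sqrt{L_T^*\ln n}+\frac{16}3\ln n+2$ of [6]. The proof rests on two properties of $V$.

**LEMMA 3.1.** *If $L=\min_is_i$, then $V(\mathbf s)\le L+\xi\sqrt L+\frac32\xi^2$.*

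*Proof.* Let $F(x)=S(x_+^2)-n$. This function is convex, with $F(\xi)=0$ and $\nu F'(\xi)=1$. Since $S'$ is increasing, $\nu F'(x)\ge x/\xi$ for $x\ge\xi$. With $b=(x-\xi)_+$, it follows that for all real $x$,

$$x-\nu F(x)\le\xi-\frac{b^2}{2\xi}.$$

Fix $\mu>0$ and take $x=(\mu-L)/\sqrt\mu$. Since $S\ge0$, we have $\sum_i\phi(\mu,s_i)\ge\sqrt\mu\,F(x)$. Also $\sqrt\mu\le\sqrt L+x_+\le\sqrt L+\xi+b$, and $\sqrt\mu\ge x>\xi$ whenever $b>0$. Hence

$$\mu-\nu\sum_i\phi(\mu,s_i)\le L+\sqrt\mu\,\big(x-\nu F(x)\big)\le L+\xi\sqrt L+\xi^2+\xi b-\frac{b^2}2.$$

Finally, $\xi b-b^2/2\le\xi^2/2$. ∎

**LEMMA 3.2.** *The function $V$ is nondecreasing in each coordinate. For $h\in[0,1]$ and $\boldsymbol\alpha\in[0,h]^n$,*

$$V(\mathbf s+\boldsymbol\alpha)+V(\mathbf s+h\mathbf 1-\boldsymbol\alpha)\ge2V(\mathbf s)+h.$$

*Proof.* Monotonicity holds because $\phi$ is nonincreasing in $s$. Expanding the hyperbolic cosine and integrating term by term shows that

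$$\phi(\mu,s)=\frac2{\sqrt\pi}\int_0^\infty\Big(e^{-\mu\eta^2/4}\cosh\big(\eta(\mu-s)_+\big)-1\Big)\frac{d\eta}{\eta^2}. \tag{17}$$

Put $r=\mu-s_i$ and $z=h/2-\alpha_i$, so that $z^2\le h/4$. Since $(r\pm z)_+\le|r_+\pm z|$,

$$\cosh\big(\eta(r+z)_+\big)+\cosh\big(\eta(r-z)_+\big)\le2\cosh(\eta r_+)\cosh(\eta z)\le2\cosh(\eta r_+)\,e^{h\eta^2/8}.$$

By (17), this implies

$$\phi\big(\mu+\tfrac h2,\,s_i+\alpha_i\big)+\phi\big(\mu+\tfrac h2,\,s_i+h-\alpha_i\big)\le2\phi(\mu,s_i).$$

Now evaluate both suprema on the left-hand side of the claim at $\mu+h/2$. Their sum is at least $2\mu+h-2\nu\sum_i\phi(\mu,s_i)$. Taking the supremum over $\mu$ proves the lemma. ∎

*Proof of Theorem 3.1.* The potential $V$ is finite by Lemma 3.1. Fix a trial. Monotonicity gives $G\ge0$, so $\hat y_t\in[-1,1]$.

For labels $y<y'$, put $h=(y'-y)/2$ and $\alpha_i=\min\{h,\ell_i(y)\}$. The triangle inequality gives $h-\alpha_i\le\ell_i(y')$. Lemma 3.2 then yields

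$$G(y)+G(y')\ge(y'-y)/2.$$

This inequality is trivial for $y'\le y$, so it holds for all pairs of labels. It implies $\hat y_t\le y+2G(y)$ for every $y$, while $\hat y_t\ge y-2G(y)$ by definition. Therefore $\frac12|y_t-\hat y_t|\le G(y_t)$.

Summing over the trials gives $L_T\le V(L_{1,T},\dots,L_{n,T})-V(\mathbf 0)$. Letting $\mu\to0$ shows that $V(\mathbf 0)\ge0$. The loss bound now follows from Lemma 3.1.

It remains to estimate $\kappa_n$. The first four terms of the series show that $S(3/2)>2$. Comparing coefficients gives, for $z\ge0$,

$$S'(z)-\tfrac12S(z)\ge1-\frac z6+\frac{z^2}{60}>0.$$

Hence $\kappa_n\le\frac32+2\ln(n/2)<\frac94\ln n$. Next, $2k-1\le2(k+1)$ gives $S(z)\ge(e^z-1-z)/(2z)$. Thus $e^{\kappa_n}\le1+(2n+1)\kappa_n=O(n\ln n)$, which is the last claim. ∎

## 4. CONCLUSIONS AND OPEN PROBLEMS

For bounded convex losses, all the bounds of the Aggregating Algorithm can be achieved together, with no knowledge of the horizon or of the best expert's loss. In the worst case over such losses, the price grows with the number of experts as $\Theta(\sqrt{\ln n})$. For the absolute loss, the leading constant $2\sqrt2$ of [1] can be replaced by a constant that is always below $1.5$ and tends to the optimal value $1$.

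Several questions remain. Theorem 2.2 concerns fixed pairs, so it does not show that the factor $1+a$ is necessary for large $a$. Theorem 3.1 shows that, in the leading term, the absolute loss pays less than Theorem 2.1 allows, and it would be interesting to know which losses share this property. We have also assumed a finite set of experts with equal initial weights. We do not know whether Theorem 2.1 holds for an arbitrary prior $\pi$, with $1+\ln(1/\pi_i)$ in place of $\ln n$, for all experts $i$ at once.

## APPENDIX A: PROOF OF LEMMA 2.1

(a) Let $P$ be the underlying law. The Gibbs variational formula states that

$$M_a(Z)=\min_Q\big\{\mathbb E_QZ+a\,\mathrm{KL}(Q\,\|\,P)\big\},$$

and that the minimizer has density $e^{-Z/a}/\mathbb Ee^{-Z/a}$. Monotonicity, concavity, and the two bounds follow at once. The last identity is the tower property of expectation.

(b) The variable $W=(\mathbb EZ-Z)/a$ is centered and lies in $[-1,1]$, and $\mathbb EZ-M_a(Z)=a\ln\mathbb Ee^W$. On $[-1,1]$ we have

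$$1+w+w^2/3\le e^w\le1+w+w^2.$$

Take expectations. Then use $\ln(1+x)\le x$ for the upper bound, and $\ln(1+x)\ge3x/4$ on $[0,1/3]$ for the lower bound.

(c) The minimizer $Q$ for $Z$ has density at most $e<3$. Using this $Q$ in the variational formula for $Z+Z'$ gives

$$M_a(Z+Z')\le M_a(Z)+\mathbb E_QZ'\le M_a(Z)+3\,\mathbb EZ'.$$

(d) Let $x=\min\{1,M_a(Z)\}$, so that $\mathbb Ee^{(x-Z)/a}\le1$. We claim that, pointwise,

$$e^{(x-\min\{Z,4\})/4}-1\le\frac a4\big(e^{(x-Z)/a}-1\big).$$

If $Z\le4$, this is the inequality $u^{a/4}-1\le\frac a4(u-1)$ for $u>0$. If $Z>4$, the left-hand side is at most $e^{-3/4}-1<-\frac12$, while the right-hand side is at least $-\frac a4\ge-\frac12$. Taking expectations gives $\mathbb Ee^{(x-\min\{Z,4\})/4}\le1$, which is the assertion. ∎

## REFERENCES

1. P. Auer, N. Cesa-Bianchi, and C. Gentile, Adaptive and self-confident on-line learning algorithms, *J. Comput. System Sci.* **64** (2002), 48–75.
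2. A. Ben-Tal and M. Teboulle, An old-new concept of convex risk measures: The optimized certainty equivalent, *Math. Finance* **17** (2007), 449–476.
3. Y. Cai, V. Gupta, Y. Jiang, C. Liaw, A. Mehta, G. Velegkas, and D. Wang, Prediction with expert advice: Anytime regret with many experts matches the fixed-time constant, arXiv:2609.27206, 2026.
4. N. Cesa-Bianchi, Y. Freund, D. Haussler, D. P. Helmbold, R. E. Schapire, and M. K. Warmuth, How to use expert advice, *J. Assoc. Comput. Mach.* **44** (1997), 427–485.
5. N. Cesa-Bianchi and G. Lugosi, On prediction of individual sequences, *Ann. Statist.* **27** (1999), 1865–1895.
6. S. de Rooij, T. van Erven, P. D. Grünwald, and W. M. Koolen, Follow the leader if you can, hedge if you must, *J. Mach. Learning Res.* **15** (2014), 1281–1316.
7. W. Feller, "An Introduction to Probability Theory and Its Applications," Vol. II, 2nd ed., Wiley, New York, 1971.
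8. Y. Freund and R. E. Schapire, A decision-theoretic generalization of on-line learning and an application to boosting, *J. Comput. System Sci.* **55** (1997), 119–139.
9. P. Gaillard and S. Gerchinovitz, A chaining algorithm for online nonparametric regression, *in* "Proceedings, 28th Conf. on Learning Theory," 2015.
10. N. J. A. Harvey, C. Liaw, E. Perkins, and S. Randhawa, Optimal anytime regret with two experts, arXiv:2002.08994, 2020.
11. N. J. A. Harvey, C. Liaw, and V. S. Portella, Continuous prediction with experts' advice, *J. Mach. Learning Res.* **25** (2024).
12. D. Haussler, J. Kivinen, and M. K. Warmuth, Sequential prediction of individual sequences under general loss functions, *IEEE Trans. Inform. Theory* **44** (1998), 1906–1925.
13. W. M. Koolen and T. van Erven, Second-order quantile methods for experts and combinatorial games, *in* "Proceedings, 28th Conf. on Learning Theory," 2015.
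14. N. Littlestone and M. K. Warmuth, The weighted majority algorithm, *Inform. Comput.* **108** (1994), 212–261.
15. T. van Erven and W. M. Koolen, MetaGrad: Multiple learning rates in online learning, *in* "Advances in Neural Information Processing Systems 29," 2016.
16. V. Vovk, Aggregating strategies, *in* "Proceedings, 3rd Annu. Workshop on Comput. Learning Theory," pp. 371–383, 1990.
17. V. Vovk, A game of prediction with expert advice, *J. Comput. System Sci.* **56** (1998), 153–173.
18. R. Yaroshinsky, R. El-Yaniv, and S. S. Seiden, How to better use expert advice, *Mach. Learning* **55** (2004), 271–309.
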